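# ON THE ESTIMABILITY AND IDENTIFIABILITY OF MOST PROJECTIONS OF A SUPERSATURATED DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Lin (1995) showed that, in a two-level supersaturated design with maximum correlation $\rho$, every set of fewer than $1+1/\rho$ factors is estimable. We ask how far this number can be raised if a vanishing proportion of the sets may fail. We consider balanced designs with $n$ runs and $k$ factors that attain the classical lower bound on $E(s^2)$. For fixed $0<\rho<1$, the size that can be guaranteed has exact order $n^{1-1/d}$, where $d$ is the least even integer with $d\ge1+1/\rho$. Thus $\rho=1/3$ gives order $n^{3/4}$ in place of three. If $k=K(n-1)$ for a fixed integer $K\ge2$ and $\rho=c/\log n$, the guaranteed size is asymptotic to $n\min(1,Ke^{-c})$. For identifying the active factors from noise-free responses, with $k=O(n)$, the first threshold becomes $n^{1-1/(d-1)}$ and the second is unchanged. Designs constructed for infinitely many run sizes show that none of these thresholds can be improved.

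Key words: Coherence; $E(s^2)$ criterion; Estimation capacity; Projection; Tight frame.

## 1 Introduction

A screening experiment run on a supersaturated design has fewer observations than unknown effects. It is useful only if the number $p$ of active factors is small enough for those factors to be found and their effects estimated. One would like to read off the admissible values of $p$ from simple summaries of the design. The two in common use are the maximum absolute correlation $\rho$ and the $E(s^2)$ criterion of Booth and Cox (1962).

Chen and Lin (1995) proved that every projection onto $p<1+1/\rho$ factors has full rank. They also showed that failure at $p=1+1/\rho$ requires a regular simplex, which two-level columns cannot form when $p$ is odd. Their inequality later became a standard tool in sparse approximation (Donoho and Elad, 2003; see Fickus, Jasper, King and Mixon, 2018, for the role of simplices). Particular designs can do far better (Ferber, Sah, Sawhney and Zhu, 2022), but simplices rule out any substantial improvement that covers all designs and all projections.

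It is therefore natural to ask about most projections, as in the estimation capacity criterion (Jones, Li, Nachtsheim and Ye, 2009). Call a design *tight* if it attains the $E(s^2)$ bound of Nguyen (1996) and Tang and Wu (1997). For a tight design, the results of Tropp (2008a), Candès and Plan (2009) and Chrétien and Darses (2012) show that most projections are well conditioned when $\rho\le c/\log k$ and $p\le cn/\log k$, for a small constant $c$. Schnass (2026) allows larger correlations by changing the way the factors are sampled. For correlations of order about $n^{-1/2}$, Tropp (2008b) reaches a small multiple of $n$ for two orthogonal bases, and Kunisky (2023) finds the limiting spectrum of a random projection. These results carry information on conditioning, which we do not study. They do not locate the threshold for full rank in terms of $\rho$, and they do not cover a fixed bound such as the value $1/3$ recommended by Lin (1995).

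We shall locate this threshold. Fix $0<\rho<1$ and let $d$ be the least even integer with $d\ge1+1/\rho$. In every tight two-level design with correlations at most $\rho$, almost all projections onto $p=o(n^{1-1/d})$ factors have full rank. In some such designs, almost none do once $p/n^{1-1/d}\to\infty$. The positive half comes from a finite-sample inequality in which the simplex gives equality.

The threshold becomes proportional to $n$ when $\rho=c/\log n$, and here we also find the constant. For tight designs with $k=K(n-1)$, where $K\ge2$ is a fixed integer, it is $\min(1,Ke^{-c})$. Finally, we obtain the corresponding thresholds for identifying the active set without noise.

## 2 Estimability for a Fixed Correlation

Let $X$ be an $n\times k$ matrix of $\pm1$'s with $k\ge n$, each column summing to zero. The model is $Y=\mu\mathbf 1+X\beta+\epsilon$. Put $G=X'X/n=(\rho_{ij})$ and assume $|\rho_{ij}|\le\rho$ for $i\ne j$. Let $K$ be an upper bound for the largest eigenvalue of $G$.

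Since $G$ has trace $k$ and rank at most $n-1$, we have $K\ge k/(n-1)>1$ and $\sum_{i,j}\rho_{ij}^2\ge k^2/(n-1)$. The latter is the classical bound on $E(s^2)$. The design is tight exactly when all nonzero eigenvalues equal $k/(n-1)$, and we then take this value for $K$.

Let $\lambda_m$ be the least eigenvalue among all $m\times m$ principal submatrices of $G$. It is nonincreasing in $m$. From $G^2\preceq KG$ and diagonal dominance,
$$\sum_l\rho_{jl}^2\le K,\qquad \lambda_m\ge1-(m-1)\rho. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $v_T$ for the vector equal to $v$ on $T$ and zero elsewhere. For a set $S$ of factors, let
$$\mathcal N(S)=\{v\in\mathbb R^k:\ Xv=0,\ v=v_S\},$$
and let $\Pi_S$ be the orthogonal projection onto $\mathcal N(S)$. The set $S$ is *estimable* if $\mathcal N(S)=\{0\}$. Let $EC(p)$ be the proportion of sets of size $p$ that are estimable.

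Under $P_\theta$, each factor belongs to $S$ independently with probability $\theta$. If $\theta=p/k$, then $p$ is a median of $|S|$ (Jogdeo and Samuels, 1968). Subsets of estimable sets are estimable, so in this case
$$1-EC(p)\le2P_\theta(S\text{ is not estimable}),\qquad EC(p)\le2P_\theta(S\text{ is estimable}). \tag{2}$$
Moreover, for every $\theta$,
$$P_\theta(S\text{ is not estimable})\le E_\theta\operatorname{tr}\Pi_S\le k\|E_\theta\Pi_S\|. \tag{3}$$

**LEMMA 1** *If $Xz=0$ and $|T|=m\ge1$, then $\lambda_m\|z_T\|^2\le(K-\lambda_m)\|z_{T^c}\|^2$.*

Proof: Let $Q$ project onto the null space of $G$. Since $G\preceq K(I-Q)$, we have $\|Qz_T\|^2\le(1-\lambda_m/K)\|z_T\|^2$. Also $\|z_T\|^2=z'Qz_T\le\|z\|\,\|Qz_T\|$. Hence $\|z_T\|^2\le(1-\lambda_m/K)\|z\|^2$, which rearranges to the claim. Q.E.D.

**THEOREM 1** *For $0<\theta<1$,*
$$\|E_\theta\Pi_S\|\le\theta\Big(\sum_{m=0}^k\prod_{l=1}^m r_l\Big)^{-1},\qquad\text{where } r_l=\frac{(1-\theta)\lambda_l}{\theta(K-\lambda_l)}.$$

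Proof: Let $\tau$ be the largest eigenvalue of $E_\theta\Pi_S$, with unit eigenvector $a$. We may assume $\tau>0$. The random vector $y=\Pi_Sa$ satisfies $Ey=\tau a$ and $E\|y\|^2=\tau$.

We expand $y$ in the biased Fourier–Walsh basis (O'Donnell, 2014, Chapter 8). Put
$$\chi_j=\frac{1_{\{j\in S\}}-\theta}{\sqrt{\theta(1-\theta)}},\qquad \hat y(T)=E\Big[y\prod_{j\in T}\chi_j\Big].$$
The coefficients have two properties. First, $X\hat y(T)=0$ for all $T$, because $Xy=0$. Second, $y_j=0$ when $j\notin S$, so $y_j\chi_j=\kappa y_j$ with $\kappa^2=(1-\theta)/\theta$. Consequently,
$$\hat y_j(T\cup\{j\})=\kappa\,\hat y_j(T)\qquad(j\notin T).$$

Define $W_m=\sum_{|T|=m}\sum_{j\notin T}\hat y_j(T)^2$, so that $W_0=\tau^2$ and $W_k=0$. The second property gives
$$\sum_{|T|=m}\sum_{j\in T}\hat y_j(T)^2=\kappa^2W_{m-1}.$$
Apply Lemma 1 to $z=\hat y(T)$ and sum over $|T|=m$. The result is $W_m\ge r_mW_{m-1}$. By Parseval's identity,
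$$\tau=(1+\kappa^2)\sum_{m=0}^kW_m\ge\frac{\tau^2}{\theta}\sum_{m=0}^k\prod_{l=1}^mr_l .$$
Q.E.D.

The proof applies to any correlation matrix with largest eigenvalue at most $K$, where $K>1$. For a regular simplex of $d$ columns, $K=d/(d-1)$ and $\lambda_l=(d-l)/(d-1)$. Both sides of the inequality then equal $\theta^d$.

**COROLLARY 1** *If $\alpha=K\theta<1$, then*
$$\|E_\theta\Pi_S\|\le\theta\prod_{l:\,\lambda_l\ge\alpha}\frac{\alpha}{\lambda_l}\le\theta\,(\alpha e^{1-\alpha})^{1/\rho}.$$
*In particular, a tight design satisfies $1-EC(p)\le2p(\alpha e^{1-\alpha})^{1/\rho}$ whenever $\alpha=p/(n-1)<1$.*

Proof: The indices with $\lambda_l\ge\alpha$ form an initial segment, and for them $r_l=(1-\theta)\lambda_l/(\alpha-\theta\lambda_l)\ge\lambda_l/\alpha$. Keeping one term of the sum in Theorem 1 gives the first inequality. Since $G$ is singular, $(k-1)\rho\ge1$. By (1) and comparison with an integral,
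$$\sum_{l:\,\lambda_l\ge\alpha}\log\frac{\lambda_l}{\alpha}\ge\frac1\rho\int_\alpha^1\log\frac x\alpha\,dx=\frac{\alpha-1-\log\alpha}{\rho}.$$
This gives the second inequality. The last statement follows from (2) and (3). Q.E.D.

For fixed $\rho$, the exponent depends on parity. We need the following form of the parity phenomenon in Theorem 2 of Chen and Lin (1995).

**LEMMA 2** *Let $d\ge4$ be even and $\rho<1/(d-3)$. There is $\lambda\in(0,1)$, depending only on $d$ and $\rho$, such that $\lambda_m\ge\lambda$ for all $m\le d-1$.*

Proof: The correlation matrix of $m$ columns equals $E[xx']$ for a distribution on $\{\pm1\}^m$. The distributions with $|Ex_ix_j|\le\rho$ for $i\neq j$ form a compact set. It is thus enough to show that each gives a nonsingular matrix.

Suppose that $\sum_j c_jx_j=0$ almost surely, where we may take $c_1=1=\max_j|c_j|$. The positive terms and the negative terms each have absolute sum $\frac12\sum_j|c_j|$. One of these two groups has at most $(d-2)/2$ terms, so $\sum_j|c_j|\le d-2$. Multiplying the relation by $x_1$ and taking expectations gives $1\le\rho(d-3)$, a contradiction. Q.E.D.

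We next construct tight designs that consist mostly of simplices. One ingredient is the juxtaposition of row-permuted Hadamard matrices, as in Tang and Wu (1997).

**LEMMA 3** *Let $d\ge4$ be even. Suppose that (a) $K=d$, or (b) $d$ is a power of two and $K\ge2$ is an integer. There is an integer $m$, with $m\le(Kd)^8$ in case (b), such that for every $n=2^am$ with $a\ge1$ there is a tight design with the following properties. It has $k=K(n-1)$ factors, maximum correlation at most $1/(d-1)$, and at least $k/(2d)$ disjoint groups of $d$ columns that sum to zero.*

Proof: By Wallis (1976), a Hadamard matrix of order $qg$ exists for every positive integer $q$ and every power of two $g\ge4q^2$. Let $g$ be a large power of two. We first construct an $m\times Km$ sign matrix $F$ with $FF'=KmI$ whose columns split into zero-sum groups of size $d$.

In case (a), put $m=\binom d{d/2}g$. List every balanced sign vector of length $d$ exactly $g$ times, in random order, as the rows of a matrix. Its columns $s_1,\dots,s_d$ sum to zero and have correlations $-1/(d-1)$. Let the columns of $F$ be the entrywise products $s_i\circ h_j$, where $h_1,\dots,h_m$ are the columns of a Hadamard matrix. Fixing $i$ gives a Hadamard matrix, and fixing $j$ gives a zero-sum group.

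In case (b), put $m=d(d-1)g$. Delete the all-ones row of a normalized Hadamard matrix of order $d$, and call the result $\Sigma$. Its columns sum to zero and have correlations $-1/(d-1)$. Let $B$ consist of $dg$ rows sampled without replacement from a Hadamard matrix of order $K(d-1)g$. Put $F=\Sigma\otimes B$.

In both cases, take the $m-1$ nonconstant columns of a normalized Hadamard matrix of order $m$. Let $F_0$ be the juxtaposition of $K$ independent random row permutations of this array. Then $F_0F_0'=K(mI-\mathbf 1\mathbf 1')$.

Now consider the correlations in $F_0$, and in $F$ in case (a) or $B$ in case (b). Each is either $0$, or $-1/(d-1)$, or of one of two random kinds. The first is the correlation of a balanced vector with a randomly permuted sign vector of length $m$. The second is the mean of $dg$ draws without replacement from a balanced population of signs. By the inequality of Hoeffding (1963) for sampling without replacement, either kind exceeds $1/d$ in absolute value with probability at most $2e^{-g/(4d^2)}$. There are at most $(Km)^2$ pairs. So, for large $g$, some outcome gives both $F$ and $F_0$ maximum correlation at most $1/(d-1)$. In case (b), the choice $(Kd)^6\le g<2(Kd)^6$ suffices.

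Finally, let $(\mathbf 1,H)$ be a Hadamard matrix of order $2^a$, and put
$$X=(F_0\otimes\mathbf 1,\ F\otimes H).$$
This design is balanced and has the required maximum correlation. It is tight because $XX'=K(nI-\mathbf 1\mathbf 1')$. Its last $K(n-m)\ge k/2$ columns split into zero-sum groups. Q.E.D.

An estimable set cannot contain a whole group. By (2), these designs satisfy
$$EC(p)\le2\exp\Big\{-\frac{k}{2d}\Big(\frac pk\Big)^d\Big\}. \tag{4}$$

**THEOREM 2** *Fix $0<\rho<1$, and let $d$ be the least even integer with $d\ge1+1/\rho$. There are positive constants $C$ and $c$, depending only on $\rho$, such that:*

*(i) Every tight design with maximum correlation at most $\rho$ satisfies*
$$EC(p)\ge1-Cp^d/n^{d-1}.$$

*(ii) For infinitely many $n$, some such design with $k=d(n-1)$ satisfies, for all $p$,*
$$EC(p)\le2\exp(-cp^d/n^{d-1}).$$

Proof: The definition of $d$ gives $1/(d-1)\le\rho<1/(d-3)$. Take $\lambda$ from Lemma 2. Whenever $k\theta\ge1$,
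$$P_\theta(S\text{ is not estimable})\le k\theta\,(K\theta/\lambda)^{d-1}. \tag{5}$$
This follows from (3) and Corollary 1 if $K\theta<\lambda$, and is trivial otherwise. Setting $\theta=p/k$ in (2) proves (i). Part (ii) follows from Lemma 3(a) and (4). Q.E.D.

## 3 Estimability for a Small Correlation

A given simplex lies in $S$ with probability about $\theta^{1/\rho}$, whereas Corollary 1 has the larger base $K\theta e^{1-K\theta}$. We now show that $\theta$ is the correct base as $\rho\to0$. The idea is that short approximate relations among the columns are few, while long relations rarely survive the deletion of a small proportion of the factors. Two general lemmas are needed first.

Call $w\in\mathbb R^k$ *$(s,\nu)$-spread* if $\|w_{T^c}\|^2\ge\nu$ whenever $|T|\le s$. Here $s$ is a positive integer and $\nu>0$.

**LEMMA 4** *Let $w$ be $(s,\nu)$-spread and let $U$ have law $P_q$. For all $\gamma,x>0$,*
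$$P(\|w_U\|^2\le x)\le b^s,\qquad\text{where } b=(1-q+qe^{-\gamma})e^{\gamma x/\nu}.$$

Proof: We may assume $b<1$. Let $h$ be the $s$th largest of the $w_j^2$. Put $c_j=\min(1,w_j^2/h)$ and $C=\sum_jc_j$. Then $C\ge s$ and $Ch\ge\nu$, so the event implies $\sum_{j\in U}c_j\le Cx/\nu$. By concavity,
$$E\exp(-\gamma c_j1_{\{j\in U\}})\le(1-q+qe^{-\gamma})^{c_j}.$$
Markov's inequality bounds the probability by $b^C\le b^s$. Q.E.D.

The next lemma uses the coupling method of Marton (1986).

**LEMMA 5** *Let $0<\theta<\theta+\delta<1$, and let $\mathcal G$ be a family of sets with $P_{\theta+\delta}(\mathcal G)\ge1/2$. For $D>0$,*
$$P_\theta\big(|S\setminus S'|>D\text{ for all }S'\in\mathcal G\big)\le e^{-4\delta D}.$$

Proof: Suppose the event has probability $\pi>0$. Draw $S$ conditionally on it, one index at a time. Let $q_j$ be the conditional probability of including $j$, given the earlier decisions. Using independent uniform variables $U_j$, put $j$ in $S$ if $U_j\le q_j$, and in $S'$ if $U_j\le\theta+\delta$. Then $S'$ has law $P_{\theta+\delta}$, so
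$$\frac D2\le E|S\setminus S'|=\sum_jE(q_j-\theta-\delta)_+\le\frac1{4\delta}\sum_jE(q_j-\theta)^2\le\frac{\log(1/\pi)}{8\delta}.$$
The last step is Pinsker's inequality together with the chain rule for relative entropy. Q.E.D.

For the next three lemmas, fix $K>1$ and $\theta,\delta>0$ with $\theta+3\delta<1/K$. Put $\theta_i=\theta+i\delta$ and
$$L=1/\rho,\qquad D=\lceil L\log L\rceil,\qquad t=\lceil L\log^3L\rceil,\qquad R=\lceil\log^2L\rceil .$$
We assume that $L$ is sufficiently large in terms of $K$, $\theta$ and $\delta$. No relation between $L$ and $k$ is assumed.

Write $j\sim l$ if $|\rho_{jl}|\ge L^{-5}$, so that in particular $j\sim j$. By (1), this graph has degrees at most $KL^{10}$. Let $B(i,r)$ be the ball of radius $r$ about $i$, and put $B_i=B(i,R)$. Then
$$|B_i|\le\exp(12\log^3L). \tag{6}$$
An *$\eta$-relation* is a unit vector $u$ with $u'Gu\le\eta$ whose support has at most $t$ elements and lies in some $B_i$. We cover these vectors by Maurey's sampling method, as used by Rudelson and Vershynin (2008).

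**LEMMA 6** *There is $\eta>0$, depending only on $K,\theta,\delta$, such that*
$$P_{\theta_1}(S\text{ contains the support of an }\eta\text{-relation})\le k\theta_2^L.$$

Proof: Choose $\gamma$ large and $\zeta\in(0,1)$ small so that $(\theta_1+e^{-\gamma})^{1-\zeta}<\theta_2$. Put $\nu=\zeta/(16K)$. Choose $0<\eta\le\zeta/4$ so small that
$$b=(\theta_1+e^{-\gamma})e^{8\gamma\eta/\nu}\quad\text{satisfies}\quad b^{1-\zeta}<\theta_2.$$

Every $\eta$-relation $w$ is $(s,\nu)$-spread for $s=\lfloor(1-\zeta)L\rfloor$. Indeed, if $|T|\le s$, then (1) and the triangle inequality give
$$\sqrt\zeta\,(1-\|w_{T^c}\|)\le(w_T'Gw_T)^{1/2}\le\sqrt\eta+\sqrt K\,\|w_{T^c}\|,$$
whence $\|w_{T^c}\|^2\ge\nu$.

Fix $i$, put $A=G-I$, and let $u$ be an $\eta$-relation supported in $B_i$. Since $\|u\|_1\le\sqrt t$, we can define a random vector $Z$ that equals $\sqrt t\,\mathrm{sign}(u_j)e_j$ with probability $|u_j|/\sqrt t$, and is zero with the remaining probability. Then $EZ=u$, and the entries of $AZ$ are at most $\rho\sqrt t$ in absolute value. Let $\tilde u$ be the mean of $M=\lceil\log^{10}L\rceil$ independent copies of $Z$. By Hoeffding's inequality and (6),
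$$P\Big(\max_{l\in B_i}|(A\tilde u-Au)_l|>\frac{\eta}{\sqrt t}\Big)\le2|B_i|\exp\Big(-\frac{M\eta^2}{2\rho^2t^2}\Big)<1.$$

Assign to $u$ a value of $\tilde u$ for which this maximum is at most $\eta/\sqrt t$. There are at most $(2|B_i|+1)^M=e^{o(L)}$ possible values. For each value that is used, choose one $\eta$-relation assigned to it as a representative. If $w$ represents $u$, then $z=u-w$ satisfies
$$\|z\|^2=z'Gz-z'Az\le4\eta+2\sqrt t\cdot\frac{2\eta}{\sqrt t}=8\eta .$$
If $u$ is supported in $S$, it follows that $\|w_{S^c}\|^2\le8\eta$. By Lemma 4 this has probability at most $b^s$ for each representative. The total probability is at most $ke^{o(L)}b^s\le k\theta_2^L$. Q.E.D.

Let $h_l(S)$ be the $l$th diagonal entry of $\Pi_S$. It is nondecreasing in $S$.

**LEMMA 7** *With probability at least $1-2ke^{-4\delta D}$, a set $S_1$ with law $P_{\theta_1}$ has both of the following properties for every $i$.*

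*(a) $\sum_{l\not\sim i}\rho_{il}^2h_l(S_1)\le L^{-7}$.*

*(b) For every unit vector $v\in\mathcal N(S_1)$, there is a set $J$ with $|J|\le t$ and $\|v_{B_i\setminus J}\|\le1/L$.*

Proof: Fix $i$, and let $\mathcal G$ be the family of sets $S'$ with
$$\sum_{l\in B_i}h_l(S')+\sum_l\rho_{il}^2h_l(S')\le L^{-8}.$$
Corollary 1 gives $E_{\theta_3}h_l\le e^{-c_0L}$ for every $l$, where $c_0>0$ depends only on $K\theta_3$. By (1), (6) and Markov's inequality, $P_{\theta_3}(\mathcal G)\ge1/2$.

Write $S_1=S_2\setminus U$, where $S_2$ and $U$ are independent with laws $P_{\theta_2}$ and $P_q$, and $q=\delta/\theta_2\ge\delta$. By Lemma 5, except with probability $e^{-4\delta D}$, there is $S'\in\mathcal G$ with $|S_2\setminus S'|\le D$. Condition on such an $S_2$ and fix $S'$. Adding a column raises the nullity by at most one, so
$$\mathcal N(S_2)\subseteq\mathcal N(S'\cup S_2)=\mathcal N(S')\oplus V,$$
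where the sum is orthogonal and $\dim V\le D$. The sum in (a) is therefore at most $L^{-8}+DL^{-10}\le L^{-7}$.

Take an $L^{-4}$-net of the unit ball of $V$ with at most $(3L^4)^D$ points. Restrict its points to $B_i$, and call the resulting family $\mathcal W$. It does not depend on $U$. For a unit vector $v\in\mathcal N(S_2)$, the component in $\mathcal N(S')$ has norm at most $L^{-4}$ on $B_i$. Hence $\|v_{B_i}-w\|\le2L^{-4}$ for some $w\in\mathcal W$. If $v\in\mathcal N(S_1)$, then also $\|w_U\|^2\le4L^{-8}$.

By Lemma 4 with $\gamma=1$, the probability that some $(t,L^{-3})$-spread member of $\mathcal W$ satisfies this last inequality is at most
$$(3L^4)^De^{-\delta t/2}\le e^{-4\delta D}.$$
Outside this event, the vector $w$ approximating $v$ is not spread. So some $J$ with $|J|\le t$ has $\|v_{B_i\setminus J}\|\le L^{-3/2}+2L^{-4}\le1/L$. A union bound over $i$ completes the proof. Q.E.D.

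**LEMMA 8** *Suppose that $S_1$ has the properties in Lemma 7 and contains the support of no $\eta$-relation, with $\eta$ as in Lemma 6. Then $\dim\mathcal N(T)\le|T|/D$ for every $T\subseteq S_1$.*

Proof: Suppose that $f=\dim\mathcal N(T)>|T|/D$. Write $\Pi=\Pi_T$, $h_l=h_l(T)$ and $H=\{l:h_l\ge L^{-4}\}$. Since $\sum_lh_l=f$, and $h_l=0$ outside $T$,
$$\sum_{i:\,h_i\ge1/(2D)}h_i\ge\frac f2,\qquad\sum_i\sum_{l\notin H}\Pi_{il}^2=\sum_{l\notin H}h_l\le L^{-4}Df .$$
Hence there is an $i$ for which the unit vector $v=\Pi e_i/\sqrt{h_i}\in\mathcal N(T)$ satisfies
$$v_i^2\ge1/(2D),\qquad\|v_{H^c}\|^2\le2DL^{-4}.$$
For any $j$, property (a) gives $\sum_{l\in H,\,l\not\sim j}\rho_{jl}^2\le L^{-3}$. Applying the Cauchy–Schwarz inequality on $H$ and on its complement, we get
$$\sum_{l\not\sim j}|\rho_{jl}v_l|\le L^{-3/2}+(2KDL^{-4})^{1/2}\le L^{-4/3}. \tag{7}$$

Take $J$ from property (b) for this $i$ and $v$. It contains $i$, since $|v_i|>1/L$. Let $u^{(r)}$ be the restriction of $v$ to $J\cap B(i,r)$, and put $\omega=(\eta/(2K))^2$. The numbers $\|u^{(r)}\|^2$ lie between $1/(2D)$ and $1$, whereas $(1+\omega)^R>2D$. So for some $r<R$ the vector $u=u^{(r)}$ satisfies $\|u^{(r+1)}-u\|^2\le\omega\|u\|^2$. Now
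$$v-u=(u^{(r+1)}-u)+v_{B(i,r+1)\setminus J}+v_{B(i,r+1)^c}.$$
No index in the support of $u$ is adjacent to one outside $B(i,r+1)$. Using $Gv=0$, property (b) and (7), we obtain
$$u'Gu=-u'G(v-u)\le\frac\eta2\|u\|^2+\frac KL\|u\|+\sqrt t\,L^{-4/3}\|u\|.$$
As $\|u\|\ge(2D)^{-1/2}$, the last two terms are $o(\|u\|^2)$. Thus $u/\|u\|$ is an $\eta$-relation supported in $S_1$, a contradiction. Q.E.D.

One more deletion step removes all remaining relations. It uses the Margulis–Russo derivative formula, in the manner familiar from erasure decoding (Tillich and Zémor, 2000).

**THEOREM 3** *Fix $K>1$, $0<\theta<1/K$ and $\varepsilon>0$. There is $\rho_0>0$ such that, for $\rho\le\rho_0$, every design with $\|G\|\le K$ and maximum correlation at most $\rho$ satisfies*
$$P_\theta(S\text{ is not estimable})\le k(\theta+\varepsilon)^{1/\rho}.$$

Proof: Choose $0<\delta<\varepsilon/3$ with $\theta+3\delta<1/K$. Condition on a set $S_1$ to which Lemma 8 applies. Form $S$ by keeping each element of $S_1$ independently with probability $x$, and let $\psi(x)=E\dim\mathcal N(S)$.

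Let $T$ be the set of indices at which some vector of $\mathcal N(S)$ is nonzero. These are exactly the indices whose deletion lowers the nullity by one, and $\mathcal N(T)=\mathcal N(S)$. Differentiating and applying Lemma 8 gives
$$x\psi'(x)=E|T|\ge D\psi(x).$$
Hence $\psi(x)\le x^D\psi(1)\le kx^D$. Take $x=\theta/\theta_1\le1-\delta$, so that $S$ has unconditional law $P_\theta$. By Lemmas 6 and 7, the probability in question is at most
$$k\big(\theta_2^L+2e^{-4\delta D}+e^{-\delta D}\big).$$
Since $D/L\to\infty$, this is at most $k(\theta+\varepsilon)^L$ for large $L$. Q.E.D.

**THEOREM 4** *Fix an integer $K\ge2$ and a number $c>0$, and put $\alpha^*=\min(1,Ke^{-c})$. Consider tight designs with $k=K(n-1)$ and maximum correlation at most $c/\log n$, as $n\to\infty$.*

*(i) If $\limsup p/n<\alpha^*$, then $EC(p)\to1$ for every sequence of such designs.*

*(ii) There is a sequence of such designs for which $EC(p)\to0$ whenever $\liminf p/n>\alpha^*$.*

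Proof: For (i), choose $\theta,\varepsilon>0$ with $\theta+\varepsilon<\min(1/K,e^{-c})$ and $p/k\le\theta$ for large $n$. By (2), monotonicity in $\theta$, and Theorem 3,
$$1-EC(p)\le2Kn(\theta+\varepsilon)^{(\log n)/c}\to0.$$

For (ii), let $d$ run through the powers of two, and take $m$ from Lemma 3(b). Let $n$ be the largest number of the form $2^am$ not exceeding $e^{c(d-1)}$. As $m\le(Kd)^8$, we have $a\ge1$ for large $d$. Also $1/(d-1)\le c/\log n$ and $n>e^{c(d-1)}/2$. If $\alpha^*=1$, then eventually $p\ge n$ and $EC(p)=0$. Otherwise $p/k\ge\theta$ eventually, for some fixed $\theta>e^{-c}$. Then $k\theta^d/d\to\infty$, and (4) applies. Q.E.D.

## 4 Identifiability

Estimability presumes that the active set is known. To find that set, we must also be able to tell it from its competitors. Call $S$ *identifiable* if $S\cup\{j\}$ is estimable for every factor $j$, and let $IC(p)$ be the proportion of sets of size $p$ that are identifiable.

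This is the exact condition for generic identification without noise. If $S$ is identifiable and $|S|=p$, any other set of at most $p$ columns spans a space that meets the span of $S$ in a proper subspace. So, for almost every $\beta$ with support $S$, no other vector with at most $p$ nonzero entries gives the same $X\beta$. If $S$ is not identifiable, every $\beta$ with support $S$ has such a competitor, obtained by adding a suitable multiple of a relation on $S\cup\{j\}$.

**LEMMA 9** *For $0<\theta<\theta+\delta<1$,*
$$P_\theta(S\text{ is not identifiable})\le\delta^{-1}P_{\theta+\delta}(S\text{ is not estimable}).$$

Proof: If $S$ is not identifiable, choose $j$ such that $S\cup\{j\}$ is not estimable. An independent set $U$ with law $P_\delta$ contains $j$ with probability $\delta$. The union $S\cup U$ contains each factor independently with probability at most $\theta+\delta$. Q.E.D.

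**THEOREM 5** *(i) Let $\rho$ and $d$ be as in Theorem 2. There are $C,c>0$, depending only on $\rho$, such that every tight design with maximum correlation at most $\rho$ satisfies*
$$IC(p)\ge1-Ck(p/n)^{d-1},$$
*while the designs of Theorem 2(ii) satisfy*
$$IC(p)\le2\exp(-cp^{d-1}/n^{d-2}).$$

*(ii) Theorem 4 remains true with $IC$ in place of $EC$.*

Proof: Subsets of identifiable sets are identifiable, so (2) holds for $IC$ as well. For the first bound, we may assume $\theta=p/k<1/2$, since otherwise it is trivial for large $C$. Lemma 9 with $\delta=\theta$, followed by (5), gives $1-IC(p)\le4k(2K\theta/\lambda)^{d-1}$.

In the designs of Lemma 3, a set containing the first $d-1$ columns of a zero-sum group is not identifiable. Hence $IC(p)\le2\exp\{-k(p/k)^{d-1}/(2d)\}$, which is the second bound.

For (ii), the negative half follows from $IC(p)\le EC(p)$. For the positive half, apply Lemma 9 with a fixed $\delta$ so small that $\theta+\delta+\varepsilon<\min(1/K,e^{-c})$, and then use Theorem 3 as before. Q.E.D.

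Thus, for fixed $\rho$ and $k=O(n)$, the guaranteed size for identifiability has exact order $n^{1-1/(d-1)}$. Table 1 lists the first cases.

Table 1: Set sizes guaranteed over all tight two-level designs (the last two columns give the order of the threshold)

| Correlation bound | Every set estimable | Almost every set estimable | Almost every set identifiable, $k=O(n)$ |
|---|---|---|---|
| $1/3\le\rho<1$ | 3 | $n^{3/4}$ | $n^{2/3}$ |
| $1/5\le\rho<1/3$ | 5 | $n^{5/6}$ | $n^{4/5}$ |
| $1/7\le\rho<1/5$ | 7 | $n^{7/8}$ | $n^{6/7}$ |

## 5 Remarks

Neither design criterion gives these guarantees alone. For fixed $\rho$, random balanced columns give $k$ factors with correlations at most $\rho$ in $O(\log k)$ runs. Replicating the runs changes neither the correlations nor the rank, so a design with $n$ comparable to $k$ may have no estimable set larger than $O(\log n)$. On the other hand, two copies of a saturated Hadamard design, placed side by side, form a tight design with $\rho=1$. Most of its sets contain a repeated column once $p/\sqrt n\to\infty$.

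For $K=2$, the ratio of the half-fraction designs of Lin (1993), Theorem 4 has a simple form. The bound $\rho\le c/\log n$ guarantees $EC(\lfloor\alpha n\rfloor)\to1$ for every $\alpha<1$ if and only if $c\le\log2$. Theorem 3 is asymptotic, and we have not computed $\rho_0$. For a given design, Theorem 1 and Corollary 1 provide explicit bounds.

Finally, our results concern exact rank and identification without noise. They do not bound the variances of the estimates, or the probability that the marginal contrasts studied by Chen and Lin (1995) rank the factors correctly.
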